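# Aggregation in the attractive Dyson Gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian particles in one dimension that attract each other through a logarithmic potential, with coupling $\beta\le -1$, and merge on contact. The initial density is one, uniform above a length $\ell$, and the time $T$ lies between a multiple of $\ell+\log^3N$ and $N$. We prove that, with high probability, the mass of the largest cluster is of order $T$ for a droplet on the line. On a ring it lies between $T/\log^2N$ and $T$, up to constants, and an example shows that one logarithm cannot be removed. For an arbitrary macroscopic profile on the line, we determine exactly how long the choice of microscopic initial condition can postpone the birth of a macroscopic cluster. This time limits the hydrodynamic description, and it equals the variance of the largest free semicircular component of the profile.

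## I. Introduction

Attractive long-range forces make a homogeneous state unstable. Matter gathers into clusters, the clusters merge, and one would like to know how fast their masses grow. In one dimension, rigorous answers are available for sticky self-gravitating particles with inertia [1] and for diffusing clusters that exert no forces [2]. Lower bounds on growth are especially delicate. A system may linger near an unstable equilibrium, which is why general coarsening estimates are usually one-sided [3].

The Dyson gas [4] consists of Brownian particles with a $1/r$ force. Dandekar, Krapivsky and Mallick [5] studied its current fluctuations in the repulsive case, by a hydrodynamic theory based on the complex Burgers equation. In their last appendix they reverse the sign of the force. They argue that colliding particles stay together when the dimensionless coupling satisfies $\beta\le-1$, and they ask for a description of the ensuing aggregation of $N$ particles. We determine the growth exponent of the largest cluster in this process. We also find how far the hydrodynamic description extends to attractive forces.

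Earlier work on logarithmic attraction addresses other questions. Fournier and Tardy [6] describe the first collapse in the planar Keller–Segel particle system, and Fatkullin [7] continues that system by merging particles. The mean-field regime, with coupling of order $1/N$, is treated in [8]. Ill-posedness of the continuum equation with the attractive sign was shown by Castro and Córdoba [9]. We are not aware of earlier bounds on the growth of clusters in the process proposed in [5].

We use two tools. The first is the method of characteristics, familiar for the repulsive gas [10]. Clusters add a source to the Burgers equation, an instance of the defect measures of Poupaud [11]. The second tool measures the expansion of phase-space volume. It rests on the observation that the product of the gaps between clusters is a supersolution of the Fokker–Planck equation for *arbitrary* masses, and that it keeps its form when two clusters merge. The link between volume expansion and escape is classical [12]. That a long absence of collisions is an exceptional property of this flow is also central to the work of Rodgers and Tao [13].

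The model and the results are presented in Sec. II. Section III develops the continuous description and locates its breakdown. The growth of clusters is the subject of Sec. IV, and Sec. V lists what remains open. Technical derivations are given in the appendices.

## II. Attractive Dyson gas

Let $g<0$ be the interaction strength, $D$ the diffusion coefficient of a particle, and $\rho_0$ the initial density. We assume $\beta=g/D\le-1$. Lengths are measured in units of $1/\rho_0$, and times in units of $1/(|g|\rho_0^2)$.

A cluster moves as the center of mass of its constituents. If there are $n$ clusters, with positions $x_i$ and integer masses $m_i$ adding up to $N$, then

$$
dx_i=b_i\,dt+\sqrt{\frac{2\kappa}{m_i}}\,dB_i,\qquad b_i=-\sum_{j\ne i}m_j\,k(x_i-x_j). \tag{1}
$$

Here $\kappa=1/|\beta|\le1$, and the $B_i$ are independent standard Brownian motions. We consider the line and the ring of length $N$, with

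$$
k(x)=\frac1x\quad\text{(line)},\qquad k(x)=\frac{\pi}{N}\cot\frac{\pi x}{N}\quad\text{(ring)}.
$$

Clusters that meet are replaced by one cluster carrying their total mass. Particles that coincide initially are merged at once. Appendix A checks that this defines the process for all times. We write $n(t)$ for the number of clusters and $M(t)$ for the largest mass.

We call an initial condition *uniform on the scale* $\ell\ge1$ if all particles lie in $[0,N]$ and the number $\mathcal N(I)$ of particles in $I$ satisfies

$$
\big|\mathcal N(I)-|I|\big|\le \ell+\sqrt{\ell\,|I|} \tag{2}
$$

for every interval $I\subset[0,N]$, or every arc of the ring. Equally spaced particles satisfy (2) with $\ell=1$. Independent uniform positions satisfy it with $\ell=O(\log N)$ outside an event of probability $O(1/N)$, by Bernstein's inequality. On the line, such a state is a droplet with two sharp edges.

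Clusters of mass $m$ should be about $m$ apart, so their velocities should be of order one. This suggests linear growth. The argument overlooks the fact that the forces can cancel: equally spaced particles on a ring never move in the absence of noise.

Throughout, $N\ge3$, and $C,c$ denote positive constants that depend only on $\beta$. *With high probability* means with probability at least $1-C/N$.

**Theorem 1.** *Let the initial condition be uniform on the scale $\ell$. With high probability, for all $T$ in the range*

$$
C(\ell+\log^3N)\le T\le N \tag{3}
$$

*one has*

$$
cT\le M(T)\le CT\qquad\text{on the line}, \tag{4}
$$

$$
\frac{cT}{\log^2N}\le M(T)\le CT\qquad\text{on the ring}. \tag{5}
$$

*Under these hypotheses, the factor $\log^2N$ in (5) cannot be replaced by $o(\log N)$.*

We next consider general profiles on the line. Let $\sigma_\tau$ be the centered semicircle law of variance $\tau$, and let $\boxplus$ denote free convolution. For a probability measure $\mu$, define

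$$
\tau_*(\mu)=\sup\{\tau\ge0:\ \mu=\nu\boxplus\sigma_\tau\ \text{for some probability measure }\nu\}.
$$

A sequence of deterministic initial conditions *has profile* $\mu$ if $N^{-1}\sum_i m_i\delta_{x_i/N}$ converges weakly to $\mu$.

**Theorem 2.** *Consider the gas on the line, and let $N\to\infty$.*

*(a) If $\tau>\tau_*(\mu)$, then for every sequence of initial conditions with profile $\mu$ there is $\epsilon>0$ such that $\mathrm{Prob}[M(N\tau)\ge\epsilon N]\to1$.*

*(b) If $0<\tau<\tau_*(\mu)$, there is a sequence of initial conditions with profile $\mu$ for which $M(N\tau)/N\to0$ in probability.*

Our last theorem concerns a typical particle. Let $F(m,T)$ be the fraction of the particles that belong, at time $T$, to clusters of mass at most $m$.

**Theorem 3.** *On the ring, for any initial condition, with high probability*

$$
n(T)\le CN\sqrt{\frac{\log N}{T}},\qquad F(m,T)\le C\,m^{2/3}\sqrt{\frac{\log N}{T}} \tag{6}
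$$

*for all $1\le T\le N$ and $m\ge1$.*

Thus most particles on the ring belong to clusters of mass at least $c\,(T/\log N)^{3/4}$. In the setting of Theorem 1, the upper bound on $M$ also gives $n(T)\ge cN/T$. For the noiseless gas on the ring, Appendix C proves such a bound with the explicit constant $1/\pi^2$.

## III. Continuous description of the attractive gas

### A. The complex Burgers equation with a source

For $z=x+\mathrm iy$ with $y>0$, set

$$
G(z,t)=\sum_i m_i\,k(z-x_i),\qquad v(z,t)=-\operatorname{Im}G=\sum\nolimits^{*}\frac{m_i\,y}{|z-x_i|^2}.
$$

The star means that all periodic images are included on the ring. The function $G$ is continuous in time, even at mergers.

Since $-G$ maps the upper half-plane into itself, the Schwarz–Pick lemma gives $|G'|\le v/y$. Hence

$$
|\nabla\log v|\le\frac1y,\qquad |G(w)-G(z)|\le C\,v(z)\,\frac{|w-z|}{y}\quad\text{if }|w-z|\le \frac y2. \tag{7}
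$$

Both kernels satisfy $k(a)k(b)=[k(a)-k(b)]\,k(b-a)+\text{const}$ and $kk'=-k''/2$. The drift in (1) therefore contributes to $dG/dt$ the amount

$$
\partial_z\sum_{i<j}m_im_j\,k(z-x_i)k(z-x_j)=GG'+\frac12\sum_i m_i^2\,k''(z-x_i).
$$

Itô's formula now yields

$$
dG=(GG'+S)\,dt+d\Xi, \tag{8}
$$

$$
S=\sum\nolimits^{*}\frac{m_i^2+2\kappa}{(z-x_i)^3},\qquad d\Xi=-\sum_i\sqrt{2\kappa m_i}\;k'(z-x_i)\,dB_i .
$$

Without $S$ and $\Xi$, this is the hydrodynamic equation of [5] with time reversed. We have $m_i^2+2\kappa\le3Mm_i$, $|k'(z-x_i)|\le y^{-2}$, and $\sum_im_i|k'(z-x_i)|\le v/y$. Consequently

$$
|S|\le\frac{3Mv}{y^2},\qquad d\langle\Xi,\overline\Xi\rangle\le\frac{2v}{y^3}\,dt. \tag{9}
$$

### B. Characteristics

The characteristic issued from $z=x+\mathrm iy$ at time $s$ solves $\dot z_t=-G(z_t,t)$ with $z_s=z$. Its height $y_t$ increases at the rate $v$, so it exists for all $t\ge s$. Along it, the term $GG'$ drops out of (8).

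Since $v\,dt=dy_t$, the bounds (9) can be integrated. The source contributes at most $3M(t)(1/y-1/y_t)$, and the total quadratic variation of the martingale is at most $1/y^2$. Set $h=5\sqrt{\log N}$. By the exponential martingale inequality, the bound

$$
|G(z_t,t)-G(z,s)|\le3M(t)\Big(\frac1y-\frac1{y_t}\Big)+\frac hy\qquad\text{for all }t\ge s \tag{10}
$$

fails with probability at most $4e^{-h^2/4}\le4N^{-6}$.

A *grid point* is a point $x+\mathrm iy$ with integer coordinates, $|x|\le2N^2$ and $1\le y\le N$. We call the time $s$ *regular* if (10) holds for every grid point. Each $s$ is irregular with probability at most $20N^{-3}$. By Fubini's theorem and Markov's inequality, with high probability

$$
\text{time }0\text{ is regular, and the irregular times in }[0,N]\text{ have measure at most }1. \tag{11}
$$

Suppose now that the initial condition is uniform on the scale $\ell$. The transform of the exactly uniform density is

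$$
G_0(z)=\int_0^N\frac{du}{z-u}\quad\text{(line)},\qquad G_0(z)=-\mathrm i\pi\quad\text{(ring)}.
$$

Integrating by parts and using (2), we find for $y\ge\ell$

$$
|G(z,0)-G_0(z)|\le\int_{\mathbb R}\frac{\ell+\sqrt{\ell|u-x|}}{|z-u|^2}\,du\le C\sqrt{\ell/y}.
$$

On the event (11), a characteristic issued at time $0$ from a grid point with $y\ge\ell$ thus obeys

$$
|G(z_t,t)-G_0(z)|\le\frac{3M(t)}{y}\Big(1-\frac y{y_t}\Big)+\frac hy+C\sqrt{\frac\ell y}. \tag{12}
$$

### C. Breakdown of hydrodynamics

We prove Theorem 2. Write $G_\nu(z)=\int\nu(du)/(z-u)$. We use the following known facts [14,15]. For a probability measure $\nu$ and $\tau>0$, the equation

$$
\mathcal G(z)=G_\nu\big(z-\tau\,\mathcal G(z)\big) \tag{13}
$$

has exactly one holomorphic solution in the upper half-plane with $\operatorname{Im}\mathcal G\le0$. This solution is $G_{\nu\boxplus\sigma_\tau}$. The measure $\nu\boxplus\sigma_\tau$ has a continuous density, which is analytic wherever it is positive.

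Divide positions, masses and times by $N$. Equation (1) keeps its form, with $\kappa$ replaced by $\kappa/N^2$.

If (a) fails, there are a sequence $N\to\infty$ and realizations for which time $0$ is regular and $M(N\tau)/N\to0$. Along a subsequence, the rescaled mass distributions at time $\tau$ converge vaguely to a measure $\nu$. For grid points with height of order $N$, the right-hand side of (10) tends to zero. Hence $\mathcal G=G_\mu$ satisfies (13) for $0<\operatorname{Im}z<1$, and everywhere by analyticity. Letting $z\to\mathrm i\infty$ shows that $\nu$ has mass one. So $\mu=\nu\boxplus\sigma_\tau$, which contradicts $\tau>\tau_*$.

To prove (b), note that $\sigma_s\boxplus\sigma_t=\sigma_{s+t}$, so we can write $\mu=\nu\boxplus\sigma_\tau$. Choose sets of $p$ distinct points whose empirical measures converge to $\nu$ as $p\to\infty$. Give each point the mass $1/p$, and run the noiseless *repulsive* dynamics for a time $\tau$. There are no collisions, since the logarithmic energy decreases and the second moment grows linearly.

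The reversed trajectory solves the noiseless attractive equations without mergers. Along its characteristics $G$ varies by at most $1/(py)$. The transform of any vague limit of its initial measures therefore solves (13), and these measures converge to $\mu$.

Now fix $p$ and place $N/p+O(1)$ particles at each of the $p$ initial points. As $N\to\infty$ the rescaled noise vanishes. With probability tending to one, the clusters stay close to the noiseless trajectory, and $M(N\tau)\le N/p+O(1)$. Letting $p$ grow sufficiently slowly with $N$ completes the proof. ∎

For a semicircle, $\tau_*$ is the variance, and the construction reverses the expansion into the vacuum described in [5]. If a profile has a jump, or fails to be analytic at a point of positive density, then $\tau_*=0$. A macroscopic cluster is then present at every positive macroscopic time.

## IV. Growth of the clusters

In Secs. IV A, IV B and IV D, the initial condition is uniform on the scale $\ell$, the event (11) holds, and $T$ satisfies (3). The constant in (3) is chosen last. The ratios $\ell/T$ and $h/T$ may thus be taken as small as we wish.

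### A. The upper bound

On the line, the drift of $\sum_im_ix_i^2$ is $2\kappa n-\sum_{i\ne j}m_im_j\le2N$. So $\sum_im_ix_i^2+2N(N-t)$ is a nonnegative supermartingale on $[0,N]$, initially at most $2N^3$. With high probability, all clusters therefore remain in $[-N^2,N^2]$ up to time $N$.

Suppose that at time $T$ the largest cluster sits at $X$ and has mass $M\ge AT$, where $A$ is a large constant. Put $y=\lceil M/100\rceil$. There is a grid point $z$ of height $y$ with

$$
\big|\operatorname{Re}[z-TG_0(z)]-X\big|\le2.
$$

On the ring this is immediate. On the line, $|G_0'|\le\pi/y$, so the real part changes by at most $2$ between adjacent grid points. It also sweeps across $[-N^2,N^2]$.

The right-hand side of (12) is at most $301$ for $t\le T$. Hence $z_T=X+\mathrm iy+O(T)$, with an absolute constant. Since $y\ge AT/100$, we get $1-y/y_T=O(1/A)$. Using (12) once more gives $v(z_T,T)\le\pi+1$ for large $A$. However, the largest cluster alone contributes

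$$
\frac{M\,y_T}{|z_T-X|^2}=100\,[1+O(1/A)]
$$

to $v(z_T,T)$. This contradiction proves the upper bounds in (4) and (5).

### B. The edge of a droplet

On the line, we show that without a heavy cluster two characteristics would bring different values of $G$ to the same place. Since $M$ is nondecreasing, we may assume $T\le N/8$.

For $0<a<N$, the boundary value of $G_0$ is $\log\frac a{N-a}-\mathrm i\pi$. Thus

$$
a-TG_0(a)=\varphi(a)+\mathrm i\pi T,\qquad \varphi(a)=a-T\log\frac a{N-a}.
$$

Direct substitution gives $\varphi(4T)-\varphi(T)\ge(3-\log7)T>0$ and $\varphi(e^{-4}T)>\varphi(4T)$. Set $a_2=4T$. There is then $a_1\in(e^{-4}T,T)$ with $\varphi(a_1)=\varphi(a_2)$, and

$$
G_0(a_2)-G_0(a_1)=\frac{a_2-a_1}{T}\ge3. \tag{14}
$$

Suppose that $M(T)\le\eta^2T$ for a small constant $\eta$. For $j=1,2$, choose a grid point with real part within $1$ of $a_j$ and height between $\eta T$ and $2\eta T$. Near $a_j$ we have $|G_0'|\le C/T$. By (12), $G=G_0(a_j)+O(\eta)$ along the corresponding characteristic up to time $T$.

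Both endpoints therefore lie within $O(\eta T)$ of $\varphi(a_2)+\mathrm i\pi T$, and $v=\pi+O(\eta)$ at each of them. By (7), the two final values of $G$ differ by $O(\eta)$. For small $\eta$ this contradicts (14), and (4) is proved.

### C. Expansion of phase-space volume

The ring has no edge, and a lower bound must use the noise. Number the clusters cyclically, and define

$$
\Theta=\sum_i\ \sum_{j\ne i,\,i\pm1}m_j\,|k'(x_i-x_j)|. \tag{15}
$$

This is the divergence of the drift in (1) with the nearest-neighbor terms removed. It vanishes when $n\le3$.

**Proposition 4.** *On the ring, for any initial condition, with high probability*

$$
\int_{s+2}^{N}\Theta(t)\,dt\le C_0\,n(s)\log N\qquad\text{for all integers }0\le s\le N-2, \tag{16}
$$

*where $C_0$ depends only on $\beta$.*

Here is the computation behind this estimate. For $n\ge4$, let $r_i=x_{i+1}-x_i$ be the gaps, and put $\psi=\prod_{i=1}^nr_i$. Let $\mathcal L$ be the generator of (1), and $\mathcal L^*$ its adjoint with respect to Lebesgue measure. Then

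$$
-\frac{\mathcal L^*\psi}{\psi}=\sum_i\frac{2\kappa}{m_ir_{i-1}r_i}+\sum_i\frac{b_{i+1}-b_i}{r_i}+\sum_{i\ne j}m_j\,|k'(x_i-x_j)|. \tag{17}
$$

The kernel $k$ decreases between its poles. Every cluster other than $i$ and $i+1$ therefore stretches the gap $r_i$. Since $k(r)\le1/r$ for $0<r<N$,

$$
\frac{b_{i+1}-b_i}{r_i}\ge-\frac{m_i+m_{i+1}}{r_i^2}.
$$

As $|k'(r)|\ge r^{-2}$, this negative term is compensated by the contribution of the pair $(i,i+1)$ to the last sum in (17). Whatever the masses, we obtain

$$
(\mathcal L^*+\Theta)\,\psi\le0. \tag{18}
$$

When a gap $r_i$ closes, its velocity diverges as $1/r_i$, while $\psi/r_i$ tends to the product of the gaps of the merged configuration. The inequality (18) can therefore be iterated through successive mergers. Appendix B carries this out and proves Proposition 4.

### D. The homogeneous gas

We prove the lower bound in (5), assuming also (16). Put $m_*=M(T)+h$. We may suppose that $m_*\le\epsilon T$ for a small constant $\epsilon$, since otherwise $M(T)\ge cT$. We show that the gas then has no large voids, so that $\Theta$ is large.

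First apply (12) to the grid points of height $\lceil T\rceil$. Along their characteristics $G=-\mathrm i\pi+O(\epsilon)$. Every point of the line $\operatorname{Im}w=(\pi+1)T$ lies within $O(\epsilon T)$ of an endpoint, modulo $N$. By (7), $G(w,T)=-\mathrm i\pi+O(\epsilon)$ on this whole line.

The function $(G+\mathrm i\pi)/(G-\mathrm i\pi)$ is bounded by one in the upper half-plane. We apply the three-lines theorem below the line and the maximum principle above it. The function is then at most $(C\epsilon)^{1/(4\pi+4)}$ in modulus for $\operatorname{Im}w\ge T/4$. For small $\epsilon$,

$$
v(w,T)\ge3\qquad\text{whenever }\operatorname{Im}w\ge T/4. \tag{19}
$$

Next let $R=\lceil30m_*\rceil\le N$, and let $s\le T/2$ be a regular time. By (10), $G$ varies by at most $1/10$, up to time $T$, along a characteristic issued at time $s$ from a grid point $x+\mathrm iR$. If $v(x+\mathrm iR,s)$ belonged to $[1,2]$, this characteristic would end above the height $T/4$ with $v\le2.1$. That is excluded by (19).

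The average of $v(x+\mathrm iR,s)$ over a period is $\pi$. By (7), $v$ exceeds $2$ at some grid point of height $R$. Its values at adjacent grid points differ by a factor of at most $e^{1/R}$, so they cannot jump over $[1,2]$. Thus $v>2$ at all these grid points, and

$$
v(x+\mathrm iR,s)\ge1\qquad\text{for all real }x.
$$

Take $x=x_i$. A cluster $j\ne i$ and its images contribute at most $m_j|k'(x_i-x_j)|$ to $v/R$. Any single cluster, with its images, contributes at most $m_*[R^{-2}+\pi/(NR)]\le5m_*/R^2$. Discarding the clusters $i$ and $i\pm1$ gives

$$
\sum_{j\ne i,\,i\pm1}m_j\,|k'(x_i-x_j)|\ge\frac1R-\frac{15m_*}{R^2}\ge\frac1{2R}.
$$

Hence $\Theta(s)\ge n(s)/(2R)$ at every regular time $s\le T/2$.

Set $L=\lceil4C_0R\log N\rceil+3$. If $s$ is an integer and $s+L\le T/2$, then (11) and (16) imply

$$
(L-3)\,\frac{n(s+L)}{2R}\le C_0\,n(s)\log N,
$$

so $n(s+L)\le n(s)/2$. The number of clusters can be halved at most $\log_2N$ times. Therefore $T\le Cm_*\log^2N$. In the range (3), the term $h$ in $m_*$ can be absorbed, which proves (5).

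### E. A long-lived crystal

We now give the example announced in Theorem 1. Take $N=m^2$, and start from $m$ equally spaced clusters of mass $m$ on the ring. This state is uniform on the scale $\ell=m$, and all forces vanish by symmetry.

Let $u(t)$ be the largest displacement of a cluster. As long as $u\le m/4$, clusters that are $d$ sites apart remain at distance at least $dm/2$. Hence

$$
|b_i|\le Cu\sum_{d\ge1}\frac{m}{(dm)^2}\le\frac{Cu}{m}.
$$

With high probability, all the noise terms $\sqrt{2\kappa/m}\,|B_i(t)|$ stay below $C\log N$ up to time $m\log m$. Gronwall's inequality gives $u(t)\le Ce^{Ct/m}\log N$. For small $c$ and large $m$, no merger occurs before $T=c\,m\log m$.

This time lies in the range (3) for large $m$, and $M(T)=m\le CT/\log N$. The proof of Theorem 1 is complete. ∎

### F. Light clusters

We derive Theorem 3 from (16). For $n\ge4$, keep only second neighbors in (15). The distances $d_i=x_{i+2}-x_i$ add up to $2N$, so Hölder's inequality gives

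$$
\Theta\ge\sum_i\frac{m_i}{d_i^2}\ge\frac1{4N^2}\Big(\sum_im_i^{1/3}\Big)^3. \tag{20}
$$

In particular, $\Theta\ge n^3/(4N^2)$. Let $s\ge4$ be an integer with $2s\le N$, and put $a(s)=n(s)\sqrt s/(N\sqrt{\log N})$. If $n(2s)\ge4$, integrating over $[s+2,2s]$ and using (16) yields $a(2s)^3\le C\,a(s)$. Otherwise $a(2s)\le3$. Since $a(4)\le2$, the function $a$ is bounded along powers of two. The first bound in (6) follows because $n$ is nonincreasing.

For the second bound we may assume $T\ge8$. Write $F=F(m,T)$. If $n(T)\le3$, then $F\le\min(1,3m/N)\le Cm^{2/3}T^{-1/2}$. Otherwise (20) applies up to time $T$. At all these times a mass of at least $FN$ lies in clusters of mass at most $m$, so $\sum_im_i^{1/3}\ge FNm^{-2/3}$. Using (16) with $s=\lfloor T/2\rfloor$, we obtain

$$
\frac{F^3NT}{m^2}\le C\,n(s)\log N\le\frac{CN\log^{3/2}N}{\sqrt T}.
$$

This is the second bound in (6). ∎

## V. Conclusions

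For uniform initial conditions and times in the range (3), the largest cluster of the attractive Dyson gas grows linearly. This holds up to constants for a droplet and up to logarithms on a ring. The two lower bounds have different origins. A sharp edge forces a heavy cluster by a deterministic mechanism, whereas in the homogeneous gas the noise prevents the clusters from staying balanced for long. On the macroscopic scale, the source in the Burgers equation is negligible while all masses are $o(N)$. On the line this can last until the time $\tau_*$, and no longer.

Three questions remain open. First, for a typical particle in the homogeneous gas we have only placed the growth exponent between $3/4$ and $1$, although we expect the value $1$. The obstacle is that (16) counts light and heavy clusters alike. Second, one logarithm separates the lower bound (5) from the example of Sec. IV E, and for independent initial positions there may be no logarithm at all. Third, we have not treated $-1<\beta<0$, where two particles separate after a collision [5] and the merging rule must be changed.

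## Appendix A: Construction of the process

For fixed masses and distinct positions, (1) has a unique solution up to the time $\zeta$ at which it leaves every compact set of configurations with distinct positions. On the line, the drift of $\sum_im_ix_i^2$ is bounded above, which excludes escape to infinity in finite time.

Let $f$ be smooth, and either compactly supported on the line or periodic on the ring. The drift of $\sum_im_if(x_i)$ equals

$$
-\sum_{i<j}m_im_j\,[f'(x_i)-f'(x_j)]\,k(x_i-x_j)+\kappa\sum_if''(x_i).
$$

It is bounded, and so is the noise coefficient. On $\{\zeta<\infty\}$, the measure $\sum_im_i\delta_{x_i}$ therefore converges as $t\uparrow\zeta$, to a measure with finitely many atoms. The limit points of each continuous path $x_i(t)$ form a connected subset of these atoms. So each position converges, and at least two limits coincide. We merge the coinciding clusters and restart, which happens at most $N-1$ times.

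## Appendix B: Proof of Proposition 4

The gaps form an autonomous diffusion in the simplex $\Sigma_n=\{r_i>0,\ \sum_ir_i=N\}$, which we equip with the measure $dr=dr_1\cdots dr_{n-1}$. Its diffusion matrix is constant and nondegenerate. Its generator and the adjoint are $\mathcal L$ and $\mathcal L^*$, acting on rotation-invariant functions. We write $\mathbb E_r$ for the expectation starting from $r$, and $\psi_n$ for $\psi$. As above, $\zeta$ is the time of the first merger.

### 1. Evolution before a merger

Let $n\ge4$. Fix a smooth bounded function $U$ on $\Sigma_n$ with $0\le U\le\Theta$, and set $W_t=\exp\int_0^tU\,ds$. We claim that, for $f\ge0$,

$$
\int\psi_n\,\mathbb E_r[W_tf(r(t));\,t<\zeta]\,dr\le\int f\psi_n\,dr. \tag{B1}
$$

Take a smooth domain $\Omega$ with compact closure in $\Sigma_n$, and $0\le f\in C_c^\infty(\Omega)$. Kill the process on leaving $\Omega$. The corresponding expectation $u(t,r)\ge0$ solves $\partial_tu=(\mathcal L+U)u$ and vanishes on $\partial\Omega$. Its outward conormal derivative is nonpositive. Green's formula and (18) give

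$$
\frac d{dt}\int_\Omega u\,\psi_n\le\int_\Omega u\,(\mathcal L^*+U)\psi_n\le0.
$$

Letting $\Omega$ exhaust $\Sigma_n$ proves (B1) for smooth compactly supported $f$. This is an inequality between measures, so it holds for every Borel $f\ge0$.

### 2. The flux through a merger

We next show that

$$
\int\psi_n\,\mathbb E_r[W_\zeta f(r(\zeta));\,\zeta\le N]\,dr\le CN^2\sum_{i=1}^n\int_{\{r_i=0\}}f\,\psi_{n-1}. \tag{B2}
$$

Here $r(\zeta)$ is the limiting point on the boundary, and each face is identified with $\Sigma_{n-1}$.

Let $f\ge0$ be smooth on the closed simplex. Fix a smooth $\chi\ge0$ that equals $1$ near zero and vanishes on $[1,\infty)$. Put $f_\epsilon=f\sum_i\chi(r_i/\epsilon)$, so that $f_\epsilon\ge f$ on the boundary. Apply Itô's formula to $W_tf_\epsilon(r(t))$ up to $\min(\zeta,N)$. By localization, Fatou's lemma and (B1), the left-hand side of (B2) is at most

$$
\int f_\epsilon\,\psi_n+N\int|(\mathcal L+U)f_\epsilon|\,\psi_n .
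$$

The first integral tends to zero with $\epsilon$. The $i$th term of $(\mathcal L+U)f_\epsilon$ is supported in $\{r_i\le\epsilon\}$. For small $\epsilon$, its modulus is at most

$$
f\left[\frac{2\kappa\,|\chi''(r_i/\epsilon)|}{\epsilon^2}+\frac{(m_i+m_{i+1})\,|\chi'(r_i/\epsilon)|}{\epsilon\,r_i}\right]
+K\left[\frac1{r_i}+\frac1\epsilon\Big(1+\sum_{j\ne i}\frac1{r_j}\Big)\right],
$$

where $K$ may depend on $f$, $U$ and $N$, but not on $\epsilon$.

After multiplication by $\psi_n$, the second bracket is bounded uniformly in $\epsilon$ on $\{r_i\le\epsilon\}$. It thus contributes $O(\epsilon)$. The integral of the first bracket against $r_i\,dr_i$ is at most $CN$. Letting $\epsilon\to0$ proves (B2) for smooth $f$, and hence for all Borel $f\ge0$. In particular, the event that several gaps close at time $\zeta$ carries no weight.

By monotone convergence, (B1) and (B2) remain valid for $U=\Theta$. Define

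$$
\Phi_n=\max_{m_1,\dots,m_n}\int\psi_n\,\mathbb E_r\exp\Big(\int_0^N\Theta\,dt\Big)\,dr,
$$

where the process now continues through all mergers. We have $\int\psi_n\le N^{2n}$ and $\Phi_3\le N^6$. Splitting according to whether $\zeta>N$, and using the strong Markov property, we obtain

$$
\Phi_n\le N^{2n}+CN^3\,\Phi_{n-1},\qquad\text{hence}\qquad \Phi_n\le N^{Cn}. \tag{B3}
$$

### 3. Waiting for separated clusters

To apply (B3) to an arbitrary state at time $s$, we first wait until no gap is very small. Let $d_{ij}\le N/2$ be the distance between two clusters, and define

$$
Y=\frac1N\sum_{i<j}m_im_j\,d_{ij}(N-d_{ij}).
$$

This function lies in $[0,N^3]$. It is continuous at mergers, and it is a concave function of the gaps between mergers.

Write $\partial Y/\partial x_i=m_iu_i$. Then $u_i$ is the midpoint value at $x_i$ of a periodic function that has slope $-2$ and jumps by $2m_j$ at each $x_j$. If cluster $j$ lies at distance $d_{ij}$ to the right of cluster $i$, it follows that $u_j-u_i\ge2-2d_{ij}$. Since $0\le k(d_{ij})\le1/d_{ij}$, the drift of $Y$ is at most

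$$
-\sum_{i<j}m_im_j(2-2d_{ij})\,k(d_{ij})\le N^2-2\sum_{i<j}k(d_{ij}).
$$

This is at most $N^2-N^5$ whenever some gap is smaller than $N^{-5}$. Let $t_0$ be the first time $t\ge s$ at which all gaps are at least $N^{-5}$. Optional stopping gives

$$
\mathrm{Prob}[t_0>s+1]\le2N^{-2}. \tag{B4}
$$

### 4. Smoothing by the noise

Condition on the state at time $t_0$, and put $n=n(t_0)\le n(s)$. We may assume $n\ge4$. Run the process for a time $\delta=N^{-17}$, stopping it if some cluster moves by $N^{-5}/4$. Until then all gaps are at least $N^{-5}/2$, and $|b_i|\le2N^6$.

By Girsanov's theorem, the relative entropy with respect to the driftless process, stopped in the same way, is at most

$$
\frac{\delta}{4\kappa}\,N\,(2N^6)^2=\frac{N^{-4}}{\kappa}.
$$

By Pinsker's inequality, the two laws differ by at most $CN^{-2}$ in total variation. The driftless process is stopped early with probability at most $CN^{-2}$. Without stopping, its gaps have a Gaussian density bounded by $N^{Cn}$. Moreover, $\psi_n\ge(2N^5)^{-n}$ on the unstopped paths.

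The law of the gaps at time $t_0+\delta$ is therefore dominated by $N^{Cn}\psi_n\,dr$, apart from a measure of mass at most $CN^{-2}$. By (B3) and Markov's inequality,

$$
\mathrm{Prob}\Big[\int_{t_0+\delta}^{t_0+\delta+N}\Theta\,dt>C_0\,n\log N\Big]\le N^{(C-C_0)n}+CN^{-2}.
$$

Choose $C_0$ large, combine this with (B4), and sum over the integers $s\le N-2$. This proves (16). ∎

## Appendix C: The noiseless limit

Take $\kappa=0$ on the ring. For real $x$, let $\lambda(x,t)=-G'(x,t)=\sum_im_i|k'(x-x_i)|$, and let $\lambda_*(t)$ be its minimum over $x$. We show that, for every initial condition,

$$
n(t)\ge\frac{N}{\pi^2\,[\,t+1/\lambda_*(0)\,]}. \tag{C1}
$$

Differentiating (8) gives $\partial_t\lambda=-\lambda^2+G\,\partial_x\lambda-S'$, and $S'\le0$ on the real axis. At a minimum of $\lambda$ we thus have $\partial_t\lambda\ge-\lambda^2$. Since $\lambda_*$ is locally Lipschitz between mergers and continuous through them,

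$$
\frac1{\lambda_*(t)}\le t+\frac1{\lambda_*(0)}. \tag{C2}
$$

This is an analogue of Oleinik's one-sided bound for the real Burgers equation.

It remains to prove $\lambda_*\le\pi^2n/N$. For equal masses this is the polarization inequality of [16]. The function $H(x)=\sum_ik(x-x_i)$ has exactly $n$ zeros $w_a$ per period, one in each gap. Its limits at $\pm\mathrm i\infty$ are $\mp\mathrm i\pi n/N$. Partial fractions give

$$
\frac1{H(x)}=-\sum_ac_a\,k(x-w_a),\qquad c_a>0,\qquad\sum_ac_a=\frac{N^2}{\pi^2n}.
$$

Differentiating at $x_i$ yields $\sum_ac_a|k'(x_i-w_a)|=1$. We multiply by $m_i$ and sum over $i$ to obtain $\sum_ac_a\lambda(w_a)=N$. Hence $\lambda_*\le\pi^2n/N$, and (C1) follows from (C2).
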